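# Reachability in Zero-Sum Markov Games: The Quasi-Polynomial Price of a Single Reference Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for payoff-based learning in zero-sum Markov games assume that one stationary strategy pair visits every state. Their bounds grow with the inverse of its smallest stationary probability. For a single agent, the best such strategy is polynomially related to the diameter. We show that this fails for two players who randomize independently, and we determine the gap. Among games with $n$ states, $A\ge2$ actions per player and diameter at most $D$, where $D\ge\max\{A,\log_2^2n\}$, the best pair has hitting time and inverse stationary probability $D^{\Theta(\log n)}$ in the worst case. A fresh common signal with $m<A$ values at each step changes the exponent to $\Theta(\log n/\log(m+1))$, provided $n\ge 2m+2$. The lower bound is an explicit game, and the upper bound follows from a rounding lemma for stationary distributions. With known transitions and unknown noisy rewards, the example forces $n^{\Omega(\log n)}/\epsilon^2$ samples for an $\epsilon$-Nash equilibrium whenever one player's strategy moves by at most $n^{1-c}$ in total, for fixed $c>0$ and small $\epsilon$. Polynomially many samples suffice without this restriction.

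## 1 Introduction

In a zero-sum Markov game, two players with opposite rewards jointly control a Markov chain. Players who learn along a single trajectory can only learn about the states they visit. Finite-time guarantees at all states therefore depend on a constant that measures how hard states are to reach. Three such constants are in use.

**Strong reachability.** Many analyses assume that every stationary strategy pair reaches every state within expected time $L$ (Wei et al., 2021; Cai et al., 2023; Zhang, 2026). This excludes games in which a player can avoid a state.

**A single reference strategy.** Chen et al. (2023) and Ouhamma and Kamgarpour (2023) only assume that some stationary pair induces an irreducible chain with finite mixing time. Under this assumption, the latter authors give a sample complexity polynomial in $1/\epsilon$ for TBRVI, a Tsallis-smoothed best-response algorithm. Both their error bound and their step-size condition deteriorate with the inverse of the smallest stationary probability of this reference pair. The pair need not be known, so one may evaluate their bound at the best one.

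**Bounded diameter.** In single-agent learning, it is enough that each state can be reached within expected time $D$ by a strategy chosen for that state (Jaksch et al., 2010). Ouhamma and Kamgarpour cite this as the single-agent benchmark and observe that, in a game, one player can block the other.

Qualitatively, the last two assumptions differ only by aperiodicity. For one agent they are also quantitatively equivalent up to polynomials, because one can average the occupation measures of the individual strategies. In a game, this average correlates the players' actions. We are led to the following question:

> ***If every state can be reached quickly, how good is the best reference strategy of two players who randomize independently?***

**Contributions.** We answer this question up to a constant factor in the exponent.

- We construct games with two actions per player in which every stationary pair gives some state probability $D^{-\Omega(\log n)}$, for $D\ge\log_2^2n$ (Theorem 1).
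- We prove that every game of diameter $D$ has a stationary pair whose hitting times are all $(AD)^{O(\log n)}$ (Theorem 2). Both bounds extend to players who share a limited random signal (Corollary 1).
- We derive quasi-polynomial sample lower bounds that hold with known transitions and noisy rewards. They apply when one player is stationary or moves little, as TBRVI does unless its parameters are large (Theorem 3 and Corollary 2).

Consequently, a bound that grows as a positive power of the inverse stationary probability of a reference pair cannot be polynomial in $n$ and $D$. On the other hand, that inverse probability never needs to be more than quasi-polynomial. These results concern the dependence on the game. They do not address the exponent of $1/\epsilon$ in the guarantee for TBRVI.

**Organization.** Section 2 defines the reachability constants. Section 3 gives the construction and the results. Section 4 presents the key lemmas and discusses the bounds. Complete proofs are in the appendices.

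## 2 Preliminaries

**Notations.** We write $e_a$ for the point mass at $a$, and $x\otimes y$ for a product distribution. Logarithms without a base are natural.

### 2.1 Setting

A game has a state space $\mathcal S$ of size $n\ge2$, action sets $\mathcal A^1,\mathcal A^2$ of size at most $A$, and a kernel $P(s'\mid s,z)$, where $z\in\mathcal Z=\mathcal A^1\times\mathcal A^2$. Player 1 receives rewards in $[-1,1]$, discounted by $\gamma\in(0,1)$, and player 2 receives their negatives. For stationary strategies $x,y$, let $v_{x,y}$ be the value of player 1. The Nash gap is

$$\mathrm{NG}(x,y)=\max_s\Big[\max_{x'}v_{x',y}(s)-\min_{y'}v_{x,y'}(s)\Big].$$

A joint strategy $\pi$ assigns a distribution on $\mathcal Z$ to each state, and induces a chain $P_\pi$. Let $T^\pi_{s\to s'}$ be the expected first time $t\ge1$ at which this chain, started at $s$, is at $s'$.

If $P_\pi$ is irreducible, $\mu_\pi$ denotes its stationary distribution and $\mu_{\min}(\pi)=\min_s\mu_\pi(s)$. In that case $T^\pi_{s\to s}=1/\mu_\pi(s)$. Otherwise we set $\mu_{\min}(\pi)=0$.

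**Definition 1 (Limited coordination).** The class $\Pi_m$ consists of the joint strategies that, at each state, are mixtures of at most $m$ product distributions.

Thus $\Pi_1$ is the class of ordinary strategy pairs. Players implement $\Pi_m$ by observing a fresh common signal with $m$ values at each step. The class $\Pi_A$ contains all joint strategies.

### 2.2 Reachability assumptions in the state of the art

**Assumption 1** (Chen et al., 2023; Ouhamma and Kamgarpour, 2023). Some $\pi\in\Pi_1$ induces an irreducible chain with finite mixing time.

**Definition 2 (Reachability constants).**

$$D=\max_{s,s'}\inf_{\pi\in\Pi_1}T^\pi_{s\to s'},\qquad H_m=\inf_{\pi\in\Pi_m}\max_{s,s'}T^\pi_{s\to s'},\qquad L=\sup_{\pi\in\Pi_1}\max_{s,s'}T^\pi_{s\to s'}.$$

We have $D\le H_1\le L$ and $H_m\ge\inf_{\pi\in\Pi_m}1/\mu_{\min}(\pi)$. Our diameter includes return times, so it exceeds the usual one by at most 1. Assumption 1 replaces $L$ by $H_1$, and we study the remaining distance to $D$.

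We use one standard result on stochastic shortest paths (Bertsekas and Tsitsiklis, 1991). If $D<\infty$, then for each target $j$ there is a deterministic stationary joint strategy $\pi_j$ such that

$$T^{\pi_j}_{s\to j}\le D\qquad\text{for all }s. \tag{1}$$

## 3 Construction and sample complexity

### 3.1 Construction

Fix integers $m,h\ge1$ and $p\in(0,1]$. The states of $\mathcal G(m,h,p)$ form a complete $(m+1)$-ary tree of depth $h$. Each player has actions $1,\dots,m+1$.

- If both players choose $a$ at an internal node, the state moves to its $a$-th child with probability $p$, and otherwise stays.
- If their actions differ at an internal node, which we call a *mismatch*, the state moves to the root.
- From a leaf, the state moves to the root.

The game has fewer than $2(m+1)^h$ states. The uniform pair is irreducible and aperiodic, so Assumption 1 holds. To reach a target, the players can match on the correct action at its proper ancestors and mismatch elsewhere. Hence the diameter is at most $1+h/p$.

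**The learning problem.** For learning we take $m=1$ and put zero rewards at internal nodes. On the $i$-th visit to leaf $\ell$, player 1 receives $\xi_{\ell,i}$ for action 1 and $-\xi_{\ell,i}$ for action 2. The $\xi_{\ell,i}$ are independent signs with unknown means $\theta_\ell\in[-1,1]$.

A *learner* knows $P$. At each of $N$ steps, it chooses strategies $(x_t,y_t)$ using the history of both players and a random seed. The actions are then drawn independently from $x_t(\cdot\mid s_t)$ and $y_t(\cdot\mid s_t)$. At the end, it outputs any stationary pair $(\hat x,\hat y)$. The learner has *movement at most $M$* if, on every history,

$$\sum_t\max_s|y_{t+1}(1\mid s)-y_t(1\mid s)|\le M.$$

This places no restriction on player 1.

### 3.2 Theoretical statement

**Theorem 1 (Lower bound).** *In $\mathcal G(m,h,p)$, every $\pi\in\Pi_m$ satisfies $\mu_{\min}(\pi)\le(p/2)^h$. In particular, for $D\ge h+1$ and $p=h/(D-1)$, the diameter is at most $D$ and*

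$$H_m\ \ge\ \inf_{\pi\in\Pi_m}\frac1{\mu_{\min}(\pi)}\ \ge\ (D/h)^h.$$

Uniform play can have hitting times exponential in $n$, so one might expect much worse examples. Our main result rules them out.

**Theorem 2 (Upper bound).** *Consider any game of diameter at most $D$. There is $\pi\in\Pi_m$ with $\max_{s,s'}T^\pi_{s\to s'}\le\bar H$, where one may take*

1. *$\bar H=n\,(5AD)^{6\lceil\log_{4m/3}n\rceil+6}$ for every $m\ge1$;*
2. *$\bar H=n\,(2A^2D)^{\lceil\log_{m-1}n\rceil+4}$ for every $m\ge3$.*

*If the game is lazy, meaning that $P(s\mid s,z)\ge1/2$ for all $s,z$, then $\pi$ has total-variation $\epsilon$-mixing time at most $\lceil\bar H\log(\bar H/\epsilon^2)\rceil$.*

Some condition like laziness is needed for mixing, since a deterministic cycle has small diameter and never mixes. For $m=1$, the strategy has a simple form. Each player follows a deterministic stationary strategy, except that with probability $1/(4D)$ she plays uniformly.

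**Corollary 1 (Price of limited coordination).** *Let $n\ge2m+2$, $m<A\le D$ and $D\ge\log_2^2n$. Over games with at most $n$ states, at most $A$ actions per player and diameter at most $D$, the suprema of $H_m$ and of $\inf_{\pi\in\Pi_m}1/\mu_{\min}(\pi)$ are both*

$$D^{\Theta(\log n/\log(m+1))},$$

*with absolute constants in the exponent.*

We next turn to learning. Part (a) below concerns best responses to a fixed opponent, and part (b) concerns equilibria.

**Theorem 3 (Sample complexity).** *Consider the learning problem on $\mathcal G(1,h,p)$, with $p\le1/3$ and $0<\epsilon\le1/100$.*

*(a) For every stationary $y$ there is an initial state $s_0$ with the following property. For every learner with $y_t\equiv y$ and $N\le2^{-13}\epsilon^{-2}p^{-h}$, some $\theta$ gives*

$$\mathbb E\big[\max_xv_{x,y}(s_0)-v_{\hat x,y}(s_0)\big]>\epsilon.$$

*(b) Start at the root, and let the integer $d\ge1$ satisfy $32(1+4M)\sum_{i<d}\binom hi\le2^h$. For every learner with movement at most $M$ and $N\le2^{-13}\epsilon^{-2}(3p)^{-d}$, some $\theta$ gives $\mathbb E[\mathrm{NG}(\hat x,\hat y)]>\epsilon$.*

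Part (a) covers every stationary opponent, including one designed to help exploration. When $y$ has full support, the hypothesis of the rationality corollary of Ouhamma and Kamgarpour is satisfied.

Recall that TBRVI runs $T+1$ episodes of $K$ steps and restarts its strategies in each episode. At step $k$ it moves them a fraction $\beta_k=\beta/(k+h_0)\le1$ toward a smoothed best response, where $h_0>0$.

**Corollary 2 (Slow strategy updates).** *Take $n=2^{h+1}-1$ and $p=h/(n-1)$, so that the diameter is at most $n$. Start at the root and let $h$ be large. Require an expected Nash gap of at most $\epsilon\le1/100$ for all $\theta$.*

1. *For fixed $c\in(0,1)$, movement at most $n^{1-c}$ forces $N\ge n^{\Omega_c(\log n)}\epsilon^{-2}$.*
2. *TBRVI with $(T+1)(1+\beta)\le n^{1/3}$ needs $n^{\Omega(\log n)}$ steps. This remains true if the smoothed best response is replaced by any strategy computed from the history and $P$.*
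3. *For fixed $\gamma$, there are payoff-based players with movement at most $n$ that need only $\widetilde O(n^2\epsilon^{-2})$ steps.*

**Comparison with the state of the art.** Zhang (2026) obtains a $\widetilde O(t^{-1/4})$ last-iterate rate with polynomial dependence on $L$, which is infinite in our games. Nanda and Chen (2025) use a reference-policy assumption for single-agent Q-learning, where the set of occupation measures is convex.

Chain constructions show that undirected or vanishing exploration can be very slow for one agent (Whitehead, 1991; Al Marjani et al., 2021). A suitable stationary policy removes that obstacle, whereas Theorem 1 covers all stationary pairs.

Two works on independent randomization are closest to ours. Zamboni et al. (2025) study state-entropy objectives for several agents. Brice et al. (2026) study teams that randomize privately to reach a target against an opponent, and prove NP-hardness of the threshold problem. To our knowledge, neither direction of Corollary 1 was previously known.

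## 4 Proof sketch

### 4.1 A key property of independent play

Players who match on too many different actions must also mismatch often.

**Lemma 1 (Light action).** *Let $\sigma$ be a mixture of at most $m$ product distributions on $\{1,\dots,m+1\}^2$, with mismatch probability $\omega$. Then some action $a$ has $\sigma(a,a)\le\omega/2$.*

We call such an action, and its edge in the tree, *light*, borrowing the terminology of Sleator and Tarjan (1983). Crossing an edge takes about $1/p$ matches, while one mismatch ends the attempt. Each light edge therefore costs a factor $p$, and some leaf lies behind $h$ of them. This gives Theorem 1. For Theorem 3, we show that a player who moves little can offer only a few labelings of the tree, which leave most leaves hard to reach.

### 4.2 Rounding stationary distributions

For the upper bound, we first replace each joint action $z=(a,b)$ by a noisy version $\sigma_z$. Let $u^i$ be uniform on $\mathcal A^i$ and let $\delta=1/(4D)$. We use one of two choices:

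$$\begin{aligned}
\text{(I)}\quad&\sigma_z=\big((1-\delta)e_a+\delta u^1\big)\otimes\big((1-\delta)e_b+\delta u^2\big),&&\kappa=(4AD)^2;\\
\text{(II)}\quad&\sigma_z=(1-2\delta)e_z+2\delta\,u^1\otimes u^2,&&\kappa=2A^2D.
\end{aligned}$$

In both cases $\sigma_z(z)\ge1-1/(2D)$, and $\sigma_z(z')\ge1/\kappa$ for all $z'$. Define a single-agent MDP with action set $\mathcal Z$ by

$$Q(s'\mid s,z)=\sum_{z'}\sigma_z(z')P(s'\mid s,z').$$

Since $D<\infty$, every stationary policy of $Q$ is irreducible. Moreover, its actions are comparable:

$$Q(s'\mid s,z)\le\kappa\,Q(s'\mid s,z')\qquad\text{for all }s,s',z,z'. \tag{2}$$

**Lemma 2 (Fractional solution).** *The MDP $Q$ has a stationary policy with $\mu_{\min}\ge1/(2nD)$.*

Under (I), a deterministic policy of $Q$ is a product strategy of the game. We therefore want to remove randomization while keeping mass at every state. Given an integer $k\ge1$, call a state *wide* if the policy uses more than $k$ actions there.

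**Lemma 3 (Rounding).** *Let $Q$ be any finite MDP that satisfies (2) and whose stationary policies are irreducible. Let $\pi$ have $b\ge1$ wide states.*

*(a) Some policy $\pi'$ has fewer than $b/k$ wide states and satisfies $\mu_{\pi'}\ge\mu_\pi/\kappa$ at every state.*

*(b) Some policy $\pi'$ has fewer than $3b/(4k)$ wide states and satisfies $\mu_{\pi'}\ge\mu_\pi/(2\kappa^3)$ at every state.*

The proof uses two known ideas. Basic solutions of constrained MDPs randomize at few states (Ross, 1989). Repeatedly solving a linear program with fewer constraints can remove all fractional variables in logarithmically many rounds (Karmarkar and Karp, 1982).

The new step is the choice of constraints. By (2), it suffices to protect the mass at the wide states. Constraining all of them gives (a), which for $k=1$ may remove only one wide state. For (b), we constrain at most three quarters of them, chosen so that they supply at least half of the inflow to each of the others.

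The last lemma converts stationary mass into hitting and mixing times.

**Lemma 4 (Hitting and mixing).** *In a game of diameter at most $D$, suppose that $\pi(z\mid s)\ge1/\kappa$ for all $s,z$, and put $C=2\kappa D^2/\mu_{\min}(\pi)$. Then $T^\pi_{s\to s'}\le C$ for all $s,s'$. If the game is lazy, the $\epsilon$-mixing time is at most $\lceil C\log(C/\epsilon^2)\rceil$.*

### 4.3 Discussion

**Tightness of bounds.** Fix $n\ge2m+2$ and $A>m\ge3$, and let $D\to\infty$. The worst-case exponent of $D$ lies between $\log_{m+1}n-2$ and $\log_{m-1}n+5$. The leading coefficients thus agree asymptotically for large $m$. For $m=1$, the coefficient of $\log_2n$ lies between 1 and 15, and we have not determined it.

**The role of simultaneous moves.** Lemmas 2 and 4 with choice (II) give $H_A\le8nA^2D^4$, which is the usual convexity argument. If the transition at each state depends on only one player, we may replace a joint strategy by the product of its marginals. The same bound then holds for $H_1$, so there is no superpolynomial gap in MDPs or turn-based games.

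**Implementability.** Theorem 2 uses the kernel and is not a learning algorithm. Ouhamma and Kamgarpour discuss estimating the constants of a reference strategy in order to tune TBRVI. The constants of the best reference strategy are hard to approximate within any fixed power, even when the kernel is given.

**Proposition 1.** *Fix $c\ge1$. Given $X\ge2$ and a game with two actions per player that satisfies Assumption 1, it is NP-hard to distinguish $H_1\le X$ from $\sup_{\pi\in\Pi_1}\mu_{\min}(\pi)<X^{-c}$.*

## 5 Conclusion

For independent players, assuming one good reference strategy is quantitatively stronger than assuming a small diameter. In the range of Corollary 1, the worst-case price is $D^{\Theta(\log n)}$, and making it polynomial takes a common signal with $n^{\Omega(1)}$ values. Without such a signal, polynomial sample complexity on our example requires substantial movement of the strategies. It remains open whether the exponent for $m=1$ is $(1+o(1))\log_2n$, and whether $A$ can be removed from the base in Theorem 2.

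## References

- A. Al Marjani, A. Garivier, A. Proutiere (2021). Navigating to the best policy in Markov decision processes. arXiv:2106.02847.
- D. Bertsekas, J. Tsitsiklis (1991). An analysis of stochastic shortest path problems. *Mathematics of Operations Research* 16.
- L. Brice, T. Henzinger, A. Montaseri, A. Shafiee, K. S. Thejaswini (2026). Randomise alone, reach as a team. arXiv:2603.07094.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738.
- Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, A. Wierman (2023). A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. arXiv:2303.03100.
- T. Jaksch, R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- N. Karmarkar, R. Karp (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS*.
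- M. Mihail (1989). Conductance and convergence of Markov chains: a combinatorial treatment of expanders. *FOCS*.
- P. Nanda, Z. Chen (2025). A minimal-assumption analysis of Q-learning with time-varying policies. arXiv:2510.16132.
- R. Ouhamma, M. Kamgarpour (2023). Learning in zero-sum Markov games: Relaxing strong reachability and mixing time assumptions. arXiv preprint.
- K. Ross (1989). Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research* 37.
- D. Sleator, R. Tarjan (1983). A data structure for dynamic trees. *JCSS* 26.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo (2021). Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*.
- S. Whitehead (1991). A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*.
- R. Zamboni, M. Mutti, M. Restelli (2025). Towards principled unsupervised multi-agent reinforcement learning. arXiv:2502.08365.
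- Y. Zhang (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

## A Supporting lemmas

### A.1 Proof of Lemma 1

For each component $x\otimes y$ of the mixture, select one action $a^*$ that maximizes $x_ay_a$. For every $a\ne a^*$, the mismatch probability of this component is at least

$$x_ay_{a^*}+x_{a^*}y_a\ \ge\ 2\sqrt{x_ay_a\,x_{a^*}y_{a^*}}\ \ge\ 2x_ay_a.$$

There are $m+1$ actions and at most $m$ components, so some action $a$ is never selected. Averaging over the components gives $\omega\ge2\sigma(a,a)$. ∎

### A.2 Proof of Lemma 2

Fix a target $j$. Let $V(s)=T^{\pi_j}_{s\to j}$, computed in $P$, and let $W(s)=V(s)\mathbf 1\{s\ne j\}$. By (1), $0\le W\le D$. Also $P_{\pi_j}W=V-1$. Since $\sigma_z(z)\ge1-1/(2D)$,

$$Q_{\pi_j}W\le P_{\pi_j}W+\tfrac12=V-\tfrac12.$$

Run $Q_{\pi_j}$ from $j$, and sum this drift inequality until the first return time $\tau$. We obtain $\mathbb E\tau\le2V(j)\le2D$. The stationary distribution $\mu_j$ of $Q_{\pi_j}$ therefore satisfies $\mu_j(j)\ge1/(2D)$.

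Now set

$$f(s,z)=\frac1n\sum_j\mu_j(s)\mathbf 1\{\pi_j(s)=z\}.$$

By linearity, $\sum_zf(s',z)=\sum_{s,z}f(s,z)Q(s'\mid s,z)$. Hence the policy $\pi(z\mid s)\propto f(s,z)$ has stationary distribution $\frac1n\sum_j\mu_j$, which is at least $1/(2nD)$ everywhere. ∎

### A.3 Proof of Lemma 3

**Step 1: watching the chain on the wide states.** Let $B$ be the set of wide states. We keep $\pi$ unchanged outside $B$. Start at $u\in B$, play $z$, and follow $\pi$ until the first time $\tau\ge1$ at which the state is in $B$. Define

$$R(v\mid u,z)=\Pr(s_\tau=v),\qquad E(u,z)=\Pr(s_\tau\ne u),\qquad G(s\mid u,z)=\mathbb E\sum_{t<\tau}\mathbf 1\{s_t=s\}.$$

These are finite by irreducibility. Each has the form $F(u,z)=\sum_{s'}Q(s'\mid u,z)\psi(s')$, where $\psi\ge0$ does not depend on $z$. By (2), $\max_zF(u,z)\le\kappa\min_zF(u,z)$.

For nonnegative arrays $f,g$ on $B\times\mathcal Z$, write $f(u)=\sum_zf(u,z)$, and likewise $g(u)$. If both sums are positive, then for any such $F$,

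$$\frac1\kappa\,\frac{g(u)}{f(u)}\sum_zf(u,z)F(u,z)\ \le\ \sum_zg(u,z)F(u,z)\ \le\ \kappa\,\frac{g(u)}{f(u)}\sum_zf(u,z)F(u,z). \tag{3}$$

Call a nonzero array $g\ge0$ *balanced* if

$$g(v)=\sum_{u\in B}\sum_zg(u,z)R(v\mid u,z)\qquad\text{for all }v\in B. \tag{4}$$

The support of $R(\cdot\mid u,z)$ does not depend on $z$, and it defines a strongly connected graph on $B$. Hence a balanced $g$ has $g(u)>0$ for all $u\in B$.

Let $\pi_g$ play $g(u,\cdot)/g(u)$ at each $u\in B$ and agree with $\pi$ elsewhere. Equation (4) says that $(g(u))_{u\in B}$ is invariant for the chain of $\pi_g$ watched on $B$. Decomposing the chain into excursions from $B$ shows that

$$\nu_g(s)=\sum_{u\in B}\sum_zg(u,z)G(s\mid u,z)$$

is invariant for the full chain, and agrees with $g$ on $B$. Thus $\mu_{\pi_g}=\nu_g/\|\nu_g\|_1$. In particular, $f(u,z)=\mu_\pi(u)\pi(z\mid u)$ is balanced and $\nu_f=\mu_\pi$.

**Step 2: a sparse solution.** For a nonempty set $B_0\subseteq B$, consider the linear program

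$$\text{minimize }\|\nu_g\|_1\quad\text{subject to}\quad g\ge0,\quad\text{(4)},\quad g(u)=f(u)\ \text{ for }u\in B_0.$$

The array $f$ is feasible with value 1, and the objective is nonnegative. Let $g$ be an optimal basic solution.

The $b$ equations in (4) sum to an identity, so $g$ has at most $b-1+|B_0|$ positive entries. Every state of $B$ uses at least one entry, and every state that remains wide uses at least $k$ more. Therefore

$$\pi_g\text{ has fewer than }|B_0|/k\text{ wide states.} \tag{5}$$

Since $\|\nu_g\|_1\le1$, applying (3) to $G$ gives

$$\mu_{\pi_g}\ \ge\ \nu_g\ \ge\ \frac1\kappa\Big(\min_{u\in B}\frac{g(u)}{f(u)}\Big)\mu_\pi. \tag{6}$$

Taking $B_0=B$ proves (a). It also proves (b) when $b=1$, because then no wide state remains.

**Step 3: dropping a quarter of the constraints.** Let $b\ge2$. For distinct $u,v\in B$, put

$$w(u,v)=\sum_zf(u,z)R(v\mid u,z),\qquad w(v)=\sum_{u\ne v}w(u,v).$$

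Irreducibility gives $w(v)>0$, and (4) gives $w(v)=\sum_zf(v,z)E(v,z)$.

Choose $U\subseteq B$ uniformly at random, and set

$$I=\Big\{v\in B\setminus U:\ \sum_{u\in U}w(u,v)\ge w(v)/2\Big\}.$$

Given $v\notin U$, the set $U$ and its complement in $B\setminus\{v\}$ have the same law. At least one of them carries half of $w(v)$. Hence $\Pr(v\in I)\ge1/4$, and some outcome has $|I|\ge b/4$.

Fix this outcome and let $B_0=B\setminus I$. Then $|B_0|\le3b/4$ and $B_0\supseteq U$. The set $U$ is nonempty because $I$ is nonempty and every $w(v)$ is positive.

Let $g$ be the solution from Step 2, and let $v\in I$. Using (3), then (4), then (3) with $g(u)=f(u)$ on $U$, we get

$$\kappa\,\frac{g(v)}{f(v)}\,w(v)\ \ge\ \sum_zg(v,z)E(v,z)\ =\ \sum_{u\ne v}\sum_zg(u,z)R(v\mid u,z)\ \ge\ \frac1\kappa\sum_{u\in U}w(u,v)\ \ge\ \frac{w(v)}{2\kappa}.$$

Thus $g(v)\ge f(v)/(2\kappa^2)$ on $I$, while $g(u)=f(u)$ on $B_0$. Equations (5) and (6) now give (b). ∎

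### A.4 Proof of Lemma 4

Write $\mu=\mu_\pi$, and use the inner product and norm of $L^2(\mu)$. Take a function $w:\mathcal S\to\mathbb R$ and states $s\ne j$. Run $\pi_j$ from $s$ until the time $\tau$ at which it hits $j$. By (1), $\mathbb E\tau\le D$, so the expected number of visits to each state is at most $D$. Also $P_{\pi_j}\le\kappa P_\pi$ entrywise. Telescoping and Cauchy–Schwarz give

$$\begin{aligned}
(w(s)-w(j))^2&\le\mathbb E\tau\cdot\mathbb E\sum_{t<\tau}(w(s_t)-w(s_{t+1}))^2\\
&\le\frac{\kappa D^2}{\mu_{\min}(\pi)}\sum_{u,v}\mu(u)P_\pi(u,v)(w(u)-w(v))^2\\
&=C\,\langle w,w-P_\pi w\rangle.
\end{aligned} \tag{7}$$

Apply this with $w(j)=0$ and $w(s)=T^\pi_{s\to j}$ for $s\ne j$. Since $w-P_\pi w=1$ away from $j$, we obtain $(\max w)^2\le C\max w$. Return times are at most $1/\mu_{\min}(\pi)\le C$. This proves the first claim.

For mixing we use the standard argument for lazy chains (Mihail, 1989). Write $P_\pi=(\mathrm{Id}+P')/2$, where $P'$ is stochastic and preserves $\mu$. Since $\|P'w\|\le\|w\|$, expanding the square gives $\|P_\pi w\|^2\le\langle w,P_\pi w\rangle$.

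If $w$ has mean zero, then $\|w\|\le\max w-\min w$, so (7) yields $\|P_\pi w\|^2\le(1-1/C)\|w\|^2$. Taking $w=\mathbf 1_U-\mu(U)$ for a set $U$ of states, we get

$$|P_\pi^t(s,U)-\mu(U)|\le\mu(s)^{-1/2}e^{-t/(2C)}\le\sqrt C\,e^{-t/(2C)}.$$

This is at most $\epsilon$ once $t\ge C\log(C/\epsilon^2)$. ∎

## B Proof of theorems

### B.1 Proof of Theorem 1

We may assume that $\pi$ is irreducible. Let $\omega(v)$ be the mismatch probability at an internal node $v$. Let $\phi(v)$ be the stationary flow into $v$ from its parent, with $\phi(\text{root})=1$.

A node other than the root is entered only from its parent, and every mismatch leaves it. Balance of flows gives $\mu_\pi(v)\omega(v)\le\phi(v)$. This also holds trivially at the root.

By Lemma 1, each internal node $v$ has an action $a$, with corresponding child $v'$, such that

$$\phi(v')=p\,\mu_\pi(v)\,\pi(a,a\mid v)\le\tfrac p2\,\mu_\pi(v)\,\omega(v)\le\tfrac p2\,\phi(v).$$

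Following these children leads to a leaf $\ell$ with $\mu_\pi(\ell)=\phi(\ell)\le(p/2)^h$. For $p=h/(D-1)$ we have $p/2\le h/D$, because $D\ge2$. ∎

### B.2 Proof of Theorem 2

A policy $\pi$ of $Q$ induces the joint strategy $\sum_z\pi(z\mid s)\sigma_z$ in the game. The two have the same state chain, and the joint strategy satisfies the hypothesis of Lemma 4.

For part 1, use (I) and start from the policy of Lemma 2. Apply Lemma 3(b) with $k=m$ until no wide state remains. This takes at most $J=\lceil\log_{4m/3}n\rceil$ rounds. The resulting joint strategy mixes at most $m$ product distributions at each state, so it lies in $\Pi_m$. Lemma 4 applies with

$$C\le4nD^3\kappa\,(2\kappa^3)^J\le n(2\kappa^3)^{J+1}\le n(5AD)^{6J+6}.$$

For part 2, use (II) and apply Lemma 3(a) with $k=m-1$. At most $J=\lceil\log_{m-1}n\rceil$ rounds are needed. The resulting joint strategy mixes at most $m-1$ point masses with $u^1\otimes u^2$, so it lies in $\Pi_m$. Here $C\le4nD^3\kappa^{J+1}\le n\kappa^{J+4}$. ∎

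### B.3 Proof of Theorem 3

Let $N_\ell$ be the number of rewards observed at leaf $\ell$, and put $n_0=2^{-9}\epsilon^{-2}\ge16$. Write $\Pr_0$ and $\mathbb E_0$ for probability and expectation under $\theta=0$. In part (a), set $\hat y=y$.

**Step 1: a rarely visited leaf causes an error.** Suppose that

$$\Pr\nolimits_0(N_\ell>n_0)\le1/8. \tag{8}$$

Then one of the events

$$\mathcal E_+=\{N_\ell\le n_0,\ \hat x(1\mid\ell)\le\tfrac12\},\qquad \mathcal E_-=\{N_\ell\le n_0,\ \hat x(1\mid\ell)>\tfrac12\}$$

has $\Pr_0$-probability at least $7/16$. Set $\theta_\ell=\pm4\epsilon$ with the sign of that event, and keep the other means at zero.

The event depends on the signs at $\ell$ only through the first $\lfloor n_0\rfloor$ of them. Each sign contributes at most $(4\epsilon)^2$ to the relative entropy with respect to $\theta=0$. By Pinsker's inequality, the probability of the event changes by at most $\sqrt{n_0(4\epsilon)^2/2}=1/8$. It is therefore at least $5/16$ under the new $\theta$.

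On this event, the mean reward of $\hat x$ at $\ell$ is nonpositive. Switching to the better action at $\ell$ earns $4\epsilon$ per visit and changes no transition. Hence

$$\mathbb E\big[\max_xv_{x,\hat y}(\ell)-v_{\hat x,\hat y}(\ell)\big]\ge\tfrac5{16}\cdot4\epsilon>\epsilon.$$

This also bounds the expected Nash gap from below. It remains to find a leaf that satisfies (8).

**Step 2: the probability of reaching a leaf.** Divide time into phases. A new phase starts as soon as $y_t(1\mid s)$ differs by more than $1/4$, at some state $s$, from its value at the start of the current phase. There are at most $1+4M$ phases, and the phase of step $t$ is known before its actions are drawn.

At the start of a phase, label one action at each internal node $v$ as light, choosing one to which player 2 gives probability at most $1/2$. Let $a$ be this action and $\bar a$ the other. Throughout the phase, $y_t(a\mid v)\le\lambda y_t(\bar a\mid v)$ with $\lambda=3$. In part (a) there is one phase, and we may take $\lambda=1$.

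At $v$, the conditional probability of crossing the light edge is

$$p\,x_t(a\mid v)y_t(a\mid v)\ \le\ \lambda p\,x_t(a\mid v)y_t(\bar a\mid v), \tag{9}$$

which is at most $\lambda p$ times the conditional probability of a mismatch.

An *attempt* starts at each visit to the root and ends at the next one. Condition on the history at its start, including the seed. Let $q_v$ be the probability that the attempt reaches $v$ using only steps of its initial phase.

Sum (9) over the times in this phase at which the attempt is at $v$, and take expectations. An attempt contains at most one mismatch, so the light child $v'$ satisfies $q_{v'}\le\lambda p\,q_v$. The other child is reached with probability at most $q_v$. Thus a leaf behind at least $d$ light edges has

$$q_\ell\le(\lambda p)^d. \tag{10}$$

**Step 3: part (a).** Let $s_0=\ell$ be the leaf whose path consists only of light edges. There are at most $N$ attempts, so (10) gives $\mathbb E_0N_\ell\le1+Np^h\le n_0/8$. Markov's inequality gives (8).

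**Step 4: part (b).** Call a leaf *exposed* if its path has fewer than $d$ light edges in some phase, or if it is visited by an attempt that spans more than one phase.

Each phase exposes $\sum_{i<d}\binom hi$ leaves in the first way. Each change of phase exposes at most one in the second way. The number of exposed leaves is therefore at most

$$2(1+4M)\sum_{i<d}\binom hi\le2^h/16.$$

By averaging, some fixed leaf $\ell$ is exposed with $\Pr_0$-probability at most $1/16$.

Let $N'_\ell$ count the visits to $\ell$ by attempts that stay within one phase, in which $\ell$ lies behind at least $d$ light edges. By (10), $\mathbb E_0N'_\ell\le N(3p)^d\le n_0/16$. Hence $\Pr_0(N'_\ell>n_0)\le1/16$. Since $N_\ell\le N'_\ell$ unless $\ell$ is exposed, (8) follows. ∎

## C Proof of corollaries and Proposition 1

### C.1 Proof of Corollary 1

Put $\Lambda=\log_{m+1}n\ge1$ and $h=\lfloor\log_{m+1}(n/2)\rfloor$. Then $h\ge\max\{1,\Lambda-2\}\ge\Lambda/3$, and $h+1\le\log_2n\le\sqrt D$. Theorem 1 gives an admissible game in which both quantities are at least $(D/h)^h\ge D^{\Lambda/6}$.

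For the upper bound, $D\ge4$ and $A\le D$ give $5AD\le D^4$. Also $n=(m+1)^\Lambda\le D^\Lambda$, and $(4m/3)^3\ge m+1$ gives $\log_{4m/3}n\le3\Lambda$. Part 1 of Theorem 2 then bounds both quantities by $D^{O(\Lambda)}$. ∎

### C.2 Proof of Corollary 2

For part 1, choose $c'\in(0,1/2)$ whose binary entropy $\mathsf h(c')$ is less than $c$, and let $d=\lfloor c'h\rfloor$. Since $\sum_{i<d}\binom hi\le2^{\mathsf h(c')h}$, Theorem 3(b) applies for large $h$. Finally, $(3p)^{-d}=n^{\Omega_c(\log n)}$.

For part 2, an update moves a strategy by at most $\beta_k$, whatever its target. Passing to a new episode moves it by at most 1. The movement is therefore at most $(T+1)(1+\beta)(1+\log K)$. If $1+\log K\le n^{1/6}$, this is at most $\sqrt n$ and part 1 applies. Otherwise $N\ge K>\exp(n^{1/6}-1)$.

For part 3, divide the $N$ steps into equal periods, one per leaf. In each period, the players follow the deterministic strategy leading to that leaf, and player 1 plays action 1 at all leaves. The movement is at most $n$. Both players can read the signs from their own rewards.

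By Markov's inequality, each block of $2n$ steps visits the intended leaf with conditional probability at least $1/2$. Let $\epsilon'=(1-\gamma)\epsilon/4$. For a suitable $N=O(n^2\epsilon'^{-2}\log(n/\epsilon'))$, the Chernoff and Hoeffding bounds give estimates of all $\theta_\ell$ within $\epsilon'$, with probability at least $1-\epsilon'$.

Each player outputs an optimal strategy of the estimated game. The Nash gap is at most $2\epsilon'/(1-\gamma)$ on this event, and at most $2/(1-\gamma)$ otherwise. Its expectation is at most $\epsilon$. ∎

### C.3 Proof of Proposition 1

We reduce from satisfiability. Take a CNF formula in which every literal occurs, adding tautological clauses if necessary. Let $q\ge2$ bound its numbers of variables and clauses. Set $h=\lceil2c\rceil$, $p=1/(6hq^{2h})$ and $X=p^{-2}$.

A *block* consists of an entry state, one state per variable and one state per clause. The two actions are the truth values.

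- The entry moves to a uniformly random variable state.
- If the players match on $a$ at a variable state, then with probability $p$ the state moves to a uniformly random clause satisfied by giving that variable the value $a$. Otherwise it stays.
- A mismatch at a variable state leads to the root, which is the entry of the first block.

Each clause state is the entry of a fresh block, down to $h$ levels of blocks. Clause states at the last level return to the root. For fixed $c$, the game has polynomial size. The uniform pair satisfies Assumption 1.

Suppose that the formula is satisfiable, and let both players play a satisfying assignment in every block. From any state, the root is next reached in expected time at most $h(1+1/p)+1\le3h/p$. Each excursion from the root visits any given state with probability at least $q^{-2h}$. By Wald's identity,

$$H_1\le(1+q^{2h})\,3h/p\le X.$$

Suppose instead that the formula is unsatisfiable, and let $\pi\in\Pi_1$ be irreducible. In any block, Lemma 1 provides a light value at each variable. The opposite values form an assignment, which violates some clause. That clause state is entered only through light values. Balance of flows at the variable states $v$ of the block gives

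$$\mu_\pi(\text{clause})\le\frac p2\sum_v\mu_\pi(v)\,\omega(v)\le\frac p2\,\mu_\pi(\text{entry}).$$

Repeating this through the $h$ levels yields $\mu_{\min}(\pi)\le(p/2)^h<X^{-c}$. ∎
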